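# PCA from optimally reduced data: passive, diagonal and adaptive designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n\in\mathbb R^p$ be independent Gaussian vectors with covariance $I+\ell uu^\top$, where $\ell$ is fixed and known and $u$ is a uniformly random unit vector. Only projections $P_iX_i$ of rank $q$ are recorded. The exact theory of PCA for such data takes the projections as given. We let the statistician choose them, and optimize over designs and estimators together.

When $p/n\to\gamma$ and $q/p\to\delta>0$, we find in closed form the best limiting squared cosine over all non-adaptive designs. It is positive exactly when $\delta\ell^2>\gamma$. We then prove that no adaptive choice of observed *entries* gives a positive limit when $\delta\ell^2<\gamma$. Adaptive *non-diagonal* projections do cross this threshold, at least when $\delta\le 1/2$ and $\delta\ell<2$.

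When $q=o(p)$, we solve both adaptive problems with exact constants. With $q\ge2$ adaptively chosen entries, the best squared cosine rises smoothly on the scale $n\asymp p^3/(q^2\log(p/q))$. With adaptive projections, it jumps from $0$ to $1$ at $n_*=p^2\log(p/q)/(\kappa_q\ell^2)$, where $\kappa_1=1/2$, $\kappa_2=9/8$ and $\kappa_q=q-1$ for $q\ge3$. We also find the exact minimax risk when $n/n_*$ tends to a constant larger than one.

## 1 Introduction

Principal component analysis (PCA) looks for the directions in which a data set varies most. Its accuracy in high dimensions is usually studied in the *spiked covariance model* (Johnstone, 2001). With one Gaussian spike, the samples are
$$X_i=\ell^{1/2}z_iu+\varepsilon_i,\qquad z_i\sim N(0,1),\quad \varepsilon_i\sim N(0,I_p).\tag{1}$$
If $p/n\to\gamma$, the squared cosine between $u$ and the top sample eigenvector tends to
$$c^2(\ell;\gamma)=\frac{(\ell^2-\gamma)_+}{\ell(\ell+\gamma)}\tag{2}$$
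(Paul, 2007). It vanishes below the phase transition of Baik, Ben Arous and Péché (2005).

Dobriban, Leeb and Singer (2016) extended this theory to *linearly reduced* samples $D_iX_i$ with random diagonal $D_i$. Suppose each entry is kept independently with probability $\delta$, and $\sqrt p\,\|u\|_\infty$ is at most a power of $\log p$. Their Corollary 2.2 says that PCA on the zero-filled data has limiting squared cosine $c^2(\delta\ell;\gamma)$. Keeping a fraction $\delta$ of the entries therefore multiplies the critical sample size by $\delta^{-2}$.

In several applications the reductions are chosen rather than imposed:

1. **Planned missingness.** A survey or assay can afford $q$ variables per subject, and the investigator decides which.
2. **Sensor selection.** An array has $q$ read-out channels, which can be switched between sensors as data arrive.
3. **Compressive acquisition.** A programmable device records $q$ linear combinations of each signal.

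A $q\times p$ matrix of full rank carries the same information as the orthogonal projection on its row space. So we observe
$$Y_i=P_iX_i,\qquad P_i\text{ an orthogonal projection of rank }q.\tag{3}$$
We ask how much of the loss from reduction is unavoidable.

1. **Passive design.** What are the best projections and the best estimator, if the projections are fixed in advance?
2. **Adaptive choice of entries.** Can feedback move the phase transition when the $P_i$ are diagonal? How much accuracy can it add?
3. **Adaptive projections.** What changes when the $P_i$ need not be diagonal?

Earlier exact results concern a prescribed design. Besides the paper above, they include Ipsen and Hansen (2019), Dobriban, Leeb and Singer (2020), and Cheng et al. (2026). Earlier work on chosen or compressive measurements gives rates rather than limits (Gonen et al., 2016; Azizyan, Krishnamurthy and Singh, 2018; Saad-Falcon, Ancelin and Romberg, 2026).

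Our results are summarized below. All of them concern (1) and (3) with $\ell$ fixed and known and $u$ uniform on the sphere.

### 1.1 Passive designs

In Sec. 2 we take $p/n\to\gamma$ and $q/p\to\delta$. The best limiting squared cosine is $\max_{\delta\le\beta\le1}\beta\,c^2(\delta\ell;\beta\gamma)$. It is approached by observing random entries inside a block of $\beta p$ coordinates and running zero-filled PCA. Non-diagonal projections and other estimators gain nothing.

### 1.2 Adaptive choice of entries

In Sec. 3 we show that, in the same regime, $\delta\ell^2=\gamma$ remains the exact threshold for all adaptive diagonal designs, whatever their computational cost. This statement is false for general projections. For $2\le q=o(p)$ we find the entire optimal accuracy curve, and adaptivity gains a factor of order $\log(p/q)$ in sample size.

### 1.3 Adaptive projections

In Sec. 4 we allow arbitrary projections of rank $q=o(p)$. The first $n_*$ samples give no accuracy under any design. Each later sample is as useful as if the design had been tuned to $u$.

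## 2 Passive designs

### 2.1 Setup

Let $\mathcal F_i$ be generated by $Y_1,\dots,Y_i$ and by any independent randomization. A *design* is a rule making $P_i$ measurable with respect to $\mathcal F_{i-1}$. In particular, each sample is measured once, and $P_i$ does not depend on $X_i$. An *estimator* is an $\mathcal F_n$-measurable unit vector $\hat u$.

**Table 1: Definitions**

| Name | Definition |
|---|---|
| Best adaptive accuracy | $\rho^{\rm ad}=\sup\mathbb E\langle\hat u,u\rangle^2$ over all designs and estimators |
| Best diagonal accuracy | $\rho^{\rm diag}$: the same, with all $P_i$ diagonal |
| Best passive accuracy | $\rho^{\rm pas}$: the same, with all $P_i$ being $\mathcal F_0$-measurable |
| Proportional regime | $p/n\to\gamma\in(0,\infty)$ and $q/p\to\delta\in(0,1]$; we put $s=\delta\ell$ |
| Strong reduction | $q/p\to0$; we put $L=\log(p/q)$ |

Rotating a design by an independent Haar matrix makes its risk constant in $u$. Hence $1-\rho^{\rm pas}$ and $1-\rho^{\rm ad}$ are also minimax risks over the unit sphere. The quantity $\rho^{\rm diag}$ is an average over $u$.

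### 2.2 The optimal accuracy

**Theorem 2.1 (Optimal passive design).** *In the proportional regime, let $\gamma_0=s(\sqrt{1+s}-1)$. Then*
$$\rho^{\rm pas}\to\max_{\delta\le\beta\le1}\beta\,c^2(s;\beta\gamma)=
\begin{cases}c^2(s;\gamma),&\gamma\le\gamma_0,\\ (\sqrt{1+s}-1)^2/\gamma,&\gamma_0\le\gamma\le\gamma_0/\delta,\\ \delta\,c^2(s;\delta\gamma),&\gamma\ge\gamma_0/\delta.\end{cases}$$
*The limit is positive if and only if $\delta\ell^2>\gamma$. Passive diagonal designs followed by zero-filled PCA come arbitrarily close to it.*

The proof is in Sec. 5.1. Suppose $\delta<1$ and the limit is positive. Then uniformly missing entries with PCA are optimal exactly when their squared cosine is at least $1/(1+\sqrt{1+s})$. Otherwise some coordinates should never be observed. For example, take $\delta=0.1$, $\ell=5$ and $\gamma=0.5$. Uniform missingness gives the limit $0$, while a block containing about $22\%$ of the coordinates gives about $0.10$.

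#### 2.2.1 Comments on the proof

We bound the information on one unknown scalar at a time, as in the cavity method (Lelarge and Miolane, 2019). A weak Gaussian side channel removes the large posterior correlations, an idea from Eldan (2020) and El Alaoui and Montanari (2022). The resulting inequalities hold for non-commuting $P_i$, and three trace statistics suffice to optimize them.

### 2.3 Related work

Behne and Reeves (2022) and Guionnet et al. (2022) compute Bayes limits for a given variance profile, which includes block patterns of missingness. Pak, Ko and Krzakala (2023) and De and Kunisky (2025) study algorithms and lower bounds for such profiles. Theorem 2.1 optimizes over the profile, and also over all non-diagonal designs.

## 3 Adaptive choice of entries

### 3.1 The phase transition

An adaptive rule can search all subsets of coordinates for one that looks promising in the data collected so far. Below the passive threshold, no such search helps.

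**Theorem 3.1 (Threshold under adaptivity).** *In the proportional regime, $\rho^{\rm diag}\to0$ if $\delta\ell^2<\gamma$, and $\liminf\rho^{\rm diag}>0$ if $\delta\ell^2>\gamma$.*

The restriction to diagonal matrices cannot be dropped.

**Proposition 3.2.** *Let $0<\delta\le1/2$ and $\delta\ell<2$. There is $\gamma>\delta\ell^2$ for which $\liminf\rho^{\rm ad}>0$ in the proportional regime. A design with two stages suffices.*

These are proved in Secs. 5.3 and 5.4. Below the threshold, the data already identify subspaces that contain more than their share of $u$. Those subspaces are never spanned by coordinate vectors.

#### 3.1.1 Comments on the proof

Leave-one-out arguments fail here, since removing a sample changes all later projections. We work forward in time instead. The posterior of $u$ behaves like a Gaussian law with precision $pH_k$, where $H_k$ is an explicit matrix related to the linearized message passing matrix of Pak, Ko and Krzakala (2023).

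We deform $H_k$ into the complex domain so that its inverse is nearly a martingale, in the spirit of von Soosten and Warzel (2019). The condition $\delta\ell^2<\gamma$ is exactly what keeps the deformed matrix invertible for every design. Integration by parts on the sphere then shows that no adaptively chosen set of entries captures excess energy of $u$.

### 3.2 Strong reduction

**Theorem 3.3 (Optimal adaptive sampling of entries).** *Let $2\le q=o(p)$, and suppose*
$$\frac{2\ell^2\lfloor q^2/4\rfloor\,L\,n}{p^3}\to\alpha\in(0,\infty).$$
*Then $\rho^{\rm diag}\to\alpha/(1+\alpha)$. A polynomial-time design with three stages attains this limit.*

The proof is in Sec. 5.6. The optimal design finds $\lfloor q/2\rfloor$ coordinates where $u$ is unusually large and observes them in every later sample. The rest of the budget scans the other coordinates. The gain relies on the Gaussian tails of the coordinates of a uniform $u$.

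For comparison, we show in Sec. 5.5 that, for all $n,p,q$,
$$\rho^{\rm pas}\le n\ell^2q(q+1)/p^3+2/p.\tag{4}$$
Thus $\rho^{\rm pas}\to0$ at the sample sizes of Theorem 3.3.

## 4 Adaptive projections

### 4.1 The threshold and the exact risk

Define
$$\kappa_q=\max_{0\le\chi\le1}\chi(q+1-2\chi),\qquad n_*=\frac{p^2\log(p/q)}{\kappa_q\ell^2}.$$
Thus $\kappa_1=1/2$, $\kappa_2=9/8$, and $\kappa_q=q-1$ for $q\ge3$.

**Theorem 4.1 (Optimal adaptive projections).** *Let $1\le q=o(p)$ and $n/n_*\to\alpha\in(0,\infty)$.*

1. *If $\alpha<1$, then $\rho^{\rm ad}\to0$.*
2. *If $\alpha>1$, then*
$$1-\rho^{\rm ad}=(1+o(1))\,\frac{(1+\ell)\,p^2}{\kappa_q\ell^2\,(n-n_*)}\to0 .$$

*Polynomial-time procedures come arbitrarily close to the constant in part 2.*

The proof is in Sec. 5.7. Table 2 compares the three classes of designs.

**Table 2: Sample size for a constant squared cosine,** in units of $p/\ell^2$, when $q\to\infty$ and $\delta=q/p\to0$.

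| Design | Sample size | Ref. |
|---|---|---|
| Passive | at least of order $\delta^{-2}$ | (4) |
| Adaptive, diagonal | $2\alpha\,\delta^{-2}/\log(1/\delta)$ for squared cosine $\alpha/(1+\alpha)$ | Thm. 3.3 |
| Adaptive, general | $\delta^{-1}\log(1/\delta)$ for any squared cosine in $(0,1)$ | Thm. 4.1 |

#### 4.1.1 Comments on the proof

The information in a sample is at most proportional to $\|P_iu\|^2$. In turn, $\|P_iu\|^2$ is limited by the information already collected. So information grows at most exponentially.

A plain van Trees inequality (Gill and Levit, 1995) would give $q+1$ in place of $\kappa_q$, and would lose a constant factor in Theorem 3.3. It counts information about directions that have already been found. Lemma 5.4 removes these data-dependent directions from the count.

### 4.2 Related work

The closest result is by Saad-Falcon, Ancelin and Romberg (2026), for $q=2$ and a larger class of covariances. They obtain the order $(1+\ell)p^2/(\ell^2n)$, with upper constant $12$ and lower constant $1/864$. Their upper bound applies after a warm-up of order $p^2\log p$. In the spiked model, Theorem 4.1 shows that such a warm-up is necessary, and it gives its length and the constant $8/9$.

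Measuring along the current estimate and along random directions was proposed by Ongie et al. (2017). Our updates are versions of the rule of Oja (1982) and of the noisy power method (Hardt and Price, 2014). For $q=2$, our design tilts the first measurement away from the current estimate.

Lattimore and Hao (2021) observed that information accumulates at an increasing rate in bandit phase retrieval. Simchowitz, El Alaoui and Recht (2018) and Kacham and Woodruff (2023) proved logarithmic lower bounds for adaptive queries to one fixed matrix. Barnes, Han and Özgür (2020) used Fisher information for sequential protocols under communication constraints.

### 4.3 What remains open

We do not determine $\rho^{\rm diag}$ above the threshold in the proportional regime. Nor do we determine the exact threshold for $\rho^{\rm ad}$ in that regime.

## 5 Proofs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\phi(x)=x/(1+x)$ and $\kappa=\kappa_q$. In each impossibility proof we fix an arbitrary sequence of designs and estimators. Constants never depend on this sequence or on $p,q,n$.

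### 5.1 Proof of Theorem 2.1

The function $y\mapsto y\,c^2(s;y)$ increases on $[0,\gamma_0]$, decreases on $[\gamma_0,s^2]$ and vanishes afterwards. Its maximum is $(\sqrt{1+s}-1)^2$. This gives the three cases and the positivity criterion.

#### 5.1.1 Attaining the limit

Fix $\beta\in[\delta,1]$ and $\delta'<\delta$. In a block $B$ of $\lceil\beta p\rceil$ coordinates, keep each entry independently with probability $\delta'/\beta$. With probability tending to one, no sample has more than $q$ kept entries. We pad each mask to size $q$ and ignore the padding.

The block has aspect ratio tending to $\beta\gamma$ and spike $\ell|u_B|^2\to\beta\ell$. Its direction $u_B/|u_B|$ is delocalized with probability tending to one. By the corollary quoted in Sec. 1, zero-filled PCA has limiting squared cosine $c^2(\delta'\ell;\beta\gamma)$ with this direction. When this limit is positive, the top singular value is separated from the others, so the $o(1)$ fluctuation of the spike has no effect. Multiply by $|u_B|^2\to\beta$ and let $\delta'\uparrow\delta$.

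#### 5.1.2 One unknown scalar

**Lemma 5.1.** *Consider a sequence of models $y=\xi h+k+w$ in any dimension. Here $\xi\sim N(0,1)$ and $w\sim N(0,I)$ are independent of each other and of $(h,k,\mathcal H)$, where $\mathcal H$ is a $\sigma$-field. Suppose $\mathbb E|h|^2+\mathbb E|k|^2=O(1)$ and $\mathbb E\|\mathrm{Cov}(h\mid\mathcal H)\|\to0$. With $\hat h=\mathbb E[h\mid\mathcal H]$,*
$$\mathbb E\big(\mathbb E[\xi\mid y,\mathcal H]\big)^2\le\phi(\mathbb E|\hat h|^2)+o(1).$$

*Proof.* Let $y'=\xi\hat h+k+w$. For $y'$ the bound holds without error, by revealing $k$ and using the concavity of $\phi$.

It suffices to show that $(\mathcal H,\xi,y)$ and $(\mathcal H,\xi,y')$ are close in total variation. Indeed, clipping a posterior mean to $[-T,T]$ moves it by at most $\|(|\xi|-T)_+\|_{L^2}$, and the losses of clipped estimators are uniformly integrable.

Condition on $(\mathcal H,\xi)$ and subtract $\xi\hat h$. We must compare $a+w$ with $k+w$, where $a=k+\xi(h-\hat h)$. Let $E$ be the event $\max(|\xi|,|a|,|k|)\le T$. Its unconditional probability tends to one as $T\to\infty$, uniformly along the sequence.

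Restrict both mixtures to $E$, and take their densities with respect to $N(0,I)$. The squared $L^2$ distance between these densities is
$$\mathbb E\Big[1_{E_1}1_{E_2}\big(e^{\langle a_1,a_2\rangle}-e^{\langle k_1,a_2\rangle}-e^{\langle a_1,k_2\rangle}+e^{\langle k_1,k_2\rangle}\big)\,\Big|\,\mathcal H,\xi\Big],$$
where the subscripts denote conditionally independent copies. Since $a_1-k_1=\xi(h_1-\hat h)$, this is at most $2T^2e^{T^2}\|\mathrm{Cov}(h\mid\mathcal H)\|^{1/2}$, which tends to zero in mean. $\square$

We also use a standard fact (Eldan, 2020; El Alaoui and Montanari, 2022). Let $x\sim N(0,I_N)$, and let $W$ be a Brownian motion independent of $(x,\mathcal H)$. Let $\mathcal H_t$ be generated by $\mathcal H$ and the *side process* $(rx+W_r)_{r\le t}$. Then
$$\frac d{dt}\,\mathbb E\big|\mathbb E[x\mid\mathcal H_t]\big|^2=\mathbb E\|\mathrm{Cov}(x\mid\mathcal H_t)\|_F^2 .$$
The integral of the right side is at most $N$. So if $N=O(p)$, every interval of length $p^{-1/2}$ contains a time $t$ with
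$$\mathbb E\|\mathrm{Cov}(x\mid\mathcal H_t)\|=O(p^{3/4}).\tag{5}$$

#### 5.1.3 The upper bound

Condition on the design. Fix $\ell'>\ell$, and put $\epsilon=\ell'/p$ and $s'=\delta\ell'$. We first study the model
$$Y_i=P_i(\sqrt\epsilon\,z_ix+\varepsilon_i),\qquad x\sim N(0,I_p).\tag{6}$$
Let $\mathcal G_t$ be generated by the data and by independent side processes for $x$ and $z$ up to time $t$. Put
$$Q(t)=\mathbb E\big[\mathbb E[x\mid\mathcal G_t]\,\mathbb E[x\mid\mathcal G_t]^\top\big],\quad m_i(t)=\mathbb E\big(\mathbb E[z_i\mid\mathcal G_t]\big)^2,\quad \Lambda(t)=\epsilon\sum_im_i(t)P_i .$$
These are nondecreasing in $t$, and $\operatorname{tr}Q(t)+\sum_im_i(t)\le p+n$.

Among the first $\lceil p^{1/4}\rceil$ intervals of length $p^{-1/2}$, choose one, $[\sigma,\sigma']$, on which this sum grows by $o(p)$. Note that $\sigma'\to0$. Write $Q,m_i,\Lambda$ for the values at $\sigma$, and use primes for the values at $\sigma'$. Then $Q'-Q$ and $\Lambda'-\Lambda$ are positive semidefinite with trace $o(p)$.

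*Step 1: two inequalities.* Uniformly in $i$ and in unit vectors $e$,
$$m_i\le\phi(\epsilon\operatorname{tr}P_iQ')+o(1),\qquad e^\top Qe\le\phi(e^\top\Lambda'e)+o(1).\tag{7}$$

For the first, take $\xi=z_i$. Let $\mathcal H$ contain the other samples, the side processes of the other $z_j$ up to $\sigma$, and that of $x$ up to a time in $[\sigma,\sigma']$ satisfying (5). The remaining information in $\mathcal G_\sigma$ consists of $Y_i$ and the endpoint of the side process of $z_i$. It has the form in Lemma 5.1 with $h=(\sqrt\epsilon P_ix,\sqrt\sigma)$ and $k=0$. Since $\mathcal H\subset\mathcal G_{\sigma'}$, we have $\mathbb E|\hat h|^2\le\epsilon\operatorname{tr}P_iQ'+\sigma$.

For the second, take $\xi=\langle e,x\rangle$ and $x^\circ=x-\xi e$. Choose a unit vector $b_i$ in the range of $P_i$ with $P_ie=|P_ie|b_i$. Let $\mathcal H$ contain the components of the $Y_i$ orthogonal to $b_i$, the side process of $x^\circ$ up to $\sigma$, and that of $z$ up to a time in $[\sigma,\sigma']$ satisfying (5). None of these involves $\xi$. The remaining observations $\langle b_i,Y_i\rangle$ have
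$$h_i=\sqrt\epsilon\,z_i|P_ie|,\qquad k_i=\sqrt\epsilon\,z_i\langle b_i,x^\circ\rangle ,$$
and the side process of $\xi$ adds a coordinate $\sqrt\sigma$ to $h$. Lemma 5.1 applies with $\mathbb E|\hat h|^2\le e^\top\Lambda'e+\sigma$. This proves (7).

*Step 2: optimization.* Let $\lambda_j,e_j$ be the eigenvalues and eigenvectors of $\Lambda$. By (7),
$$\sum_j\big(e_j^\top Q'e_j-\phi(\lambda_j)\big)_+=o(p).$$
Pass to a subsequence on which $n^{-1}\sum_i m_i\to m$ and $p^{-1}\sum_j\phi(\lambda_j)\to r$. Then $\limsup p^{-1}\operatorname{tr}Q'\le r$.

Since $\epsilon\operatorname{tr}P_iQ'\le\ell'$, the first inequality in (7) gives $m_i/(1-m_i)\le\epsilon\operatorname{tr}P_iQ'+o(1)$. Multiply by $m_i$ and average over $i$. Using the convexity of $m^2/(1-m)$ and the identity $\lambda\phi(\lambda)=\lambda-\phi(\lambda)$, we get
$$\frac{m^2}{1-m}\le\limsup\frac1n\operatorname{tr}\Lambda Q'\le s'm-\gamma r.\tag{8}$$

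In the limit, the $\lambda_j$ lie in $[0,\ell'm/\gamma]$ and have mean $s'm/\gamma$. By concavity, $\delta\,\phi(\ell'm/\gamma)\le r\le\phi(s'm/\gamma)$. Hence
$$r=\beta\,\phi\big(s'm/(\beta\gamma)\big)\quad\text{for some }\beta\in[\delta,1].$$
If $m=0$, then $r=0$. Otherwise, substitution in (8) gives $\beta\gamma+s'm\le s'^2(1-m)$. This bounds $m$ by $(s'^2-\beta\gamma)/(s'(1+s'))$, and therefore $r\le\beta\,c^2(s';\beta\gamma)$.

*Step 3: return to the sphere.* Given $|x|$, model (6) is the original model with $u=x/|x|$ and spike $\ell'|x|^2/p$. Let $\nu$ be the point nearest to $|x|^2/p$ in a grid of mesh $p^{-0.6}$ in $[1-p^{-0.4},1+p^{-0.4}]$. It takes $O(p^{0.2})$ values.

Put $\omega=\ell/(\ell'\nu)$, and form $\sqrt\omega\,Y_i+\sqrt{1-\omega}\,P_i\varepsilon_i'$ with fresh noise. With probability tending to one, these data have spike $\ell(1+O(p^{-0.6}))$. Their Kullback–Leibler divergence from the original model is then $O(np^{-1.2})\to0$. So any estimator $\hat u$ yields a randomized $v=v(Y,\nu)$ with
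$$p^{-1}\mathbb E\langle v,x\rangle^2=\mathbb E\langle\hat u,u\rangle^2+o(1).$$

Let $\hat x$ be the posterior mean given $Y$ and the side process of $x$ up to a time in $[\sigma,\sigma']$ satisfying (5). Summing over the values of $\nu$ gives $\mathbb E\langle v,x-\hat x\rangle^2=O(p^{0.2}p^{3/4})=o(p)$. Also $\mathbb E|\hat x|^2\le\operatorname{tr}Q'$. Thus
$$\limsup\mathbb E\langle\hat u,u\rangle^2\le\max_{\delta\le\beta\le1}\beta\,c^2(s';\beta\gamma).$$
Letting $\ell'\downarrow\ell$ finishes the proof. $\square$

### 5.2 Scores and integration by parts

Put $w_i=|P_iu|^2$ and $\theta_i=\ell/(1+\ell w_i)$. Under any design, the posterior density of $u$ given $\mathcal F_k$ is proportional to
$$\prod_{i\le k}(1+\ell w_i)^{-1/2}\exp\big(\theta_i\langle u,Y_i\rangle^2/2\big).$$
The Euclidean gradient of the logarithm of the $i$-th factor is
$$g_i=\theta_i\langle u,Y_i\rangle Y_i-\big(\theta_i+\theta_i^2\langle u,Y_i\rangle^2\big)P_iu .$$

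Given $u$ and $\mathcal F_{i-1}$, the vector $Y_i$ is centered Gaussian with covariance $P_i+\ell P_iuu^\top P_i$. So $g_i$ has conditional mean zero. With $e=P_iu/|P_iu|$, its conditional covariance is the Fisher information
$$J_i=\frac{\ell^2w_i}{1+\ell w_i}(P_i-ee^\top)+\frac{2\ell^2w_i}{(1+\ell w_i)^2}ee^\top\preceq\ell^2\big(w_iP_i+P_iuu^\top P_i\big).\tag{9}$$
All martingales below refer to the filtration generated by $u$ and $\mathcal F_i$.

Let $T_k=(I-uu^\top)\sum_{i\le k}g_i$. Let $f$ be a vector field depending on $\mathcal F_k$, with deterministic bounds on its size and Lipschitz constant near the sphere. The divergence theorem on the sphere, applied under the posterior, gives
$$\mathbb E\big\langle f(u),(p-1)u-T_k\big\rangle=\mathbb E\big[\operatorname{tr}\nabla f(u)-u^\top\nabla f(u)\,u\big].\tag{10}$$

### 5.3 Proof of Theorem 3.1

The positive statement follows from Theorem 2.1. Assume now that $\delta\ell^2<\gamma$. Within this section we write $\delta=q/p$ and $\theta=\ell/(1+\delta\ell)$. For complex $\zeta$ near $1$, define
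$$b(\zeta)=\frac{\theta}{1-\theta\delta/\zeta},\qquad H_k(\zeta)=\zeta I+\frac1p\sum_{i\le k}\big(b(\zeta)P_i-\theta Y_iY_i^\top\big).$$
We have $b(1)=\ell$, $b'(1)=-\delta\ell^2$ and $\|p^{-1}\sum_{i\le k} P_i\|\le n/p$. So there are constants $a,\tau\in(0,1/4)$ such that, for large $p$, $\|H_k'(\zeta)-I\|\le1-a$ on the disc $|\zeta-1|\le2\tau$. For arguments in this disc, with $x$ real and $y>0$,
$$\|H_k(\zeta)-H_k(\zeta')\|\le2|\zeta-\zeta'|,\qquad H_k(x+y)-H_k(x)\succeq ayI,\qquad\operatorname{Im}H_k(x+\mathrm iy)\succeq ayI.\tag{11}$$

#### 5.3.1 The diagonal of the inverse

**Lemma 5.2.** *Fix $\zeta=x+\mathrm iy$ in the disc, with $y>0$. Let $R_k=H_k(\zeta)^{-1}$ and $d_k=p^{-1}\sum_j|(R_k)_{jj}-1/\zeta|$. Then $\max_{k\le n}\mathbb Ed_k=O(p^{-1/2})$.*

*Proof.* Write $P=P_k$, $Y=Y_k$, $b=b(\zeta)$, and $R=(H_{k-1}(\zeta)+bP/p)^{-1}$. By (11), the matrices $R_{k-1}$, $R$ and $R_k$ have norm at most $1/(ay)$. Moreover, $R$ is $\mathcal F_{k-1}$-measurable, and $R=R_{k-1}-bRPR/p+O(p^{-2})$ in operator norm.

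By the Sherman–Morrison formula, $R_k=R+\hat b\,RYY^\top R/p$, where
$$\hat b=\frac{\theta}{1-\theta Y^\top RY/p}=\theta\Big(1+\frac{\theta Y^\top R_kY}p\Big),\qquad\hat b-b=\hat b\,b\Big(\frac{Y^\top RY}p-\frac\delta\zeta\Big).$$
Therefore
$$R_k-R_{k-1}=\frac bpR(YY^\top-P)R+\frac{\hat b-b}pRYY^\top R+O(p^{-2}).\tag{12}$$
We use that the $\ell_1$ norm of the diagonal of a matrix is at most its nuclear norm.

The conditional mean of the first term in (12) has nuclear norm $O(1/p)$, and so does the last term. After centering, each diagonal entry of the first term is a martingale difference of variance $O(p^{-2})$. Its sum over time is $O(p^{-1/2})$ in $L^2$.

The second term has nuclear norm at most
$$C(1+|Y|^2/p)^2\,\big|Y^\top RY/p-\delta/\zeta\big|.$$
Conditionally, $Y^\top RY/p=\operatorname{tr}(PR)/p+O(p^{-1/2})$ in $L^2$. *Because $P$ is diagonal,*
$$|\operatorname{tr}(PR)/p-\delta/\zeta|\le d_{k-1}+C/p.$$
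By the conditional Cauchy–Schwarz inequality, the second term has expected nuclear norm at most $C(\mathbb Ed_{k-1}+p^{-1/2})$.

Since $d_0=0$, we obtain $\mathbb Ed_k\le Cp^{-1/2}+(C/p)\sum_{i<k}\mathbb Ed_i$. Grönwall's inequality completes the proof. $\square$

Let $H_k=H_k(1)$, and let $\Pi_k$ be its spectral projection on $(-a\tau,a\tau)$. Let $G_k$ be the inverse of $H_k$ on the complementary subspace, extended by zero. Then
$$\|G_k\|\le1/(a\tau),\qquad H_kG_k=I-\Pi_k,\qquad\Pi_kG_k=0.$$

**Lemma 5.3.** *We have $\max_{k\le n}\mathbb E\,p^{-1}\sum_j|(G_k)_{jj}-1|\to0$.*

*Proof.* We drop the index $k$, since all estimates are uniform in it. Write $R(\zeta)=H(\zeta)^{-1}$. By (11), $-\operatorname{Im}\operatorname{tr}R(x+\mathrm iy)\ge ay\|R(x+\mathrm iy)\|_F^2$. Lemma 5.2 then gives, for fixed $x$ and $y$,
$$\mathbb E\|R(x+\mathrm iy)\|_F^2\le(C+o(1))p,\tag{13}$$
where $C$ does not depend on $x$ or $y$.

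Let $N(x)$ count the negative eigenvalues of $H(x)$. By (11), $H(x)$ has at least $N(x)-N(x+y)$ eigenvalues in $[-2y,0)$. So $H(x+\mathrm iy)$ has at least that many singular values not exceeding $4y$, and
$$N(x)-N(x+y)\le16y^2\|R(x+\mathrm iy)\|_F^2.$$
Sum this over a grid of mesh $y$ in $[1-\tau,1+\tau]$, with $\tau/y$ an integer. The middle inequality in (11) gives $\operatorname{rank}\Pi\le N(1-\tau)-N(1+\tau)$. Hence $\mathbb E\operatorname{rank}\Pi\le(Cy+o(1))p$. Since $y$ is arbitrary, $\mathbb E\operatorname{rank}\Pi=o(p)$.

Now take $R=R(1+\mathrm iy)$ and $\Delta=H(1+\mathrm iy)-H$. From $G=G(H+\Delta)R$ we get $G-R=G\Delta R-\Pi R$. By (13) and the rank bound,
$$\mathbb E\|G-R\|_F\le(Cy+o(1))\sqrt p.$$
Apply Lemma 5.2 and let $y\downarrow0$. $\square$

#### 5.3.2 No choice of entries captures excess energy

Let $\omega_i=\mathbb E(w_i-\delta)^2$ and $e_k=u-T_k/p-H_ku$. From the formula for $g_i$,
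$$-pe_k=\sum_{i\le k}\Big[(\theta_i-\theta)\langle u,Y_i\rangle Y_i+\big(\ell-\theta_i-\theta_i^2\langle u,Y_i\rangle^2\big)P_iu-\langle u,g_i\rangle u\Big].$$
The last two terms in the bracket are martingale differences with bounded second moments. In the first, $|\theta_i-\theta|\le\ell^2|w_i-\delta|$. The vector $\langle u,Y_i\rangle Y_i$ has conditional mean of norm at most $1+\ell$, and conditional second moment at most $Cp$. Separating the conditional means from the martingale part yields
$$\mathbb E|e_k|^2\le\frac Cp\Big(1+\sum_{i\le k}\omega_i\Big).\tag{14}$$

Let $B$ be an $\mathcal F_k$-measurable projection. Let $\psi$ be an $\mathcal F_k$-measurable function of $u$ with $|\psi|\le1$ and $|\nabla\psi|\le2$ on the sphere. Apply (10) to
$$f(u)=\psi(u)\,G_kB(I+\Pi_k)u.$$
We have $\langle f,H_ku\rangle=\psi\,(|Bu|^2-|B\Pi_ku|^2)$ and $\operatorname{tr}\nabla f=\psi\operatorname{tr}(G_kB)+O(1)$. Thus
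$$\Big|\mathbb E\,\psi\Big(|Bu|^2-|B\Pi_ku|^2-\frac{\operatorname{tr}G_kB}p\Big)\Big|\le C\big(\mathbb E\psi^2\;\mathbb E|e_k|^2\big)^{1/2}+\frac Cp.\tag{15}$$
For diagonal $B$, Lemma 5.3 lets us replace $\operatorname{tr}G_kB$ by $\operatorname{tr}B$, with an error $o(1)$ uniform in $k$.

First take $B=I$ and $\psi=|\Pi_ku|^2$. This gives $\mathbb E|\Pi_ku|^4\le C\,\mathbb E|e_k|^2+o(1)$.

Next take $B=P_{k+1}$ and $\psi=w_{k+1}-\delta$. Together with the previous bound, this gives $\omega_{k+1}\le C\,\mathbb E|e_k|^2+o(1)$.

By (14) and Grönwall's inequality, $\max_k\omega_k\to0$. Hence $\mathbb E|e_n|^2\to0$ and $\mathbb E|\Pi_nu|^2\to0$.

Finally, (15) with $k=n$, $B=\hat u\hat u^\top$ and $\psi=1$ shows that $\mathbb E\langle\hat u,u\rangle^2\to0$. $\square$

### 5.4 Proof of Proposition 3.2

Fix a small $\beta>0$. Observe the first $q$ coordinates of $n_1=\lfloor\beta q\rfloor$ samples, and let $U$ be the span of these observations. Let $v$ be the normalized restriction of $u$ to these coordinates.

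In a basis starting with $v$, the $q\times n_1$ data matrix has first row $\sqrt{1+s+o_P(1)}\,g^\top$ and remaining block $Z$. Here $g$ and $Z$ are independent and standard Gaussian. The variable $g^\top(Z^\top Z)^{-1}g$ is a ratio of independent $\chi^2_{n_1}$ and $\chi^2_{q-n_1}$ variables, so it tends to $\beta/(1-\beta)$. By the Sherman–Morrison formula, the squared projection of $v$ on $U$ tends to $(1+s)\beta/(1+s\beta)$.

For all remaining samples, let $P$ project on the sum of $U$ and $q-n_1$ unused coordinate axes. This is possible because $\delta\le1/2$. Then $|Pu|^2\to\delta b$ in probability, where
$$b=\frac{(1+s)\beta}{1+s\beta}+1-\beta=1+s\beta+O(\beta^2).$$
By (2), PCA on the second stage has a positive limiting cosine if $(sb)^2\big(1/(\gamma\delta)-\beta\big)>1$. At $\gamma=\delta\ell^2$, the left side is $1+s(2-s)\beta+O(\beta^2)$. This exceeds one for small $\beta$, and the inequality persists for slightly larger $\gamma$. $\square$

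### 5.5 An information inequality that omits known directions

Let $\{0\}=V_0\subset V_1\subset\cdots$ be subspaces, with $V_i$ being $\mathcal F_i$-measurable and $\dim V_i\le\eta p$ for some $\eta\in[0,1/2]$. From now on, $\Pi_i$ is the projection on $V_i$, and $\Theta_i$ is the projection on $(V_i+\mathbb Ru)^\perp$. Put
$$a_k=\mathbb E|\Pi_ku|^2,\qquad F_k=p^{-2}\sum_{i\le k}\mathbb E\operatorname{tr}(\Theta_{i-1}J_i).$$

**Lemma 5.4.** *For every design:*

1. $(1-\eta)a_k-\mathbb E\dim V_k/p\le\sqrt{a_kF_k}$.
2. *If $v\perp V_n$ is an $\mathcal F_n$-measurable unit vector and $\rho=\mathbb E\langle v,u\rangle^2$, then $(1-\eta)\rho-1/p\le\sqrt{\rho(1-\rho)F_n}$.*

*Proof.* Let $V$ be an $\mathcal F_i$-measurable subspace of dimension at most $\eta p$. Let $Q$ be an $\mathcal F_i$-measurable projection with range in $V^\perp$. With $r$ the projection of $u$ on $V^\perp$, put
$$f(u)=Qu-\frac{|Qu|^2}{|r|^2}\,r .$$
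This field is Lipschitz and homogeneous of degree one. It is orthogonal to $V+\mathbb Ru$, and it lies in $V+\operatorname{range}Q+\mathbb Ru$. It satisfies
$$|f|^2\le|Qu|^2(1-|Qu|^2),\qquad\operatorname{tr}\nabla f=\operatorname{rank}Q-(p-\dim V)\frac{|Qu|^2}{|r|^2}.$$
Also $u^\top\nabla f\,u=\langle u,f\rangle=0$. So (10) gives
$$\mathbb E\Big\langle f,\sum_{j\le i}g_j\Big\rangle\ge(1-\eta)p\,\mathbb E|Qu|^2-\mathbb E\operatorname{rank}Q.\tag{16}$$

The martingale $M_k=\sum_{j\le k}\Theta_{j-1}g_j$ has $\mathbb E|M_k|^2=p^2F_k$.

For part 1, let $f_i$ be the field for $V=V_{i-1}$ and $Q=\Pi_i-\Pi_{i-1}$. Then $\Theta_{j-1}f_i$ equals $f_i$ for $j\le i$ and vanishes for $j>i$. So for $i\le k$, the left side of (16) equals $\mathbb E\langle f_i,M_k\rangle$. The $f_i$ are mutually orthogonal, hence $|\sum_{i\le k}f_i|^2\le|\Pi_ku|^2$. Sum (16) over $i\le k$ and apply the Cauchy–Schwarz inequality.

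For part 2, take $V=V_n$ and $Q=vv^\top$. The left side of (16) is $\mathbb E\langle f,M_n\rangle$, and $\mathbb E|f|^2\le\rho(1-\rho)$ by Jensen's inequality. $\square$

Taking all $V_i=\{0\}$ and $\eta=0$, part 2 shows that every estimator satisfies
$$1-\mathbb E\langle\hat u,u\rangle^2\ge\frac{1-2/p}{1+F^0},\qquad F^0=p^{-2}\sum_{i\le n}\mathbb E\operatorname{tr}\big[(I-uu^\top)J_i\big].\tag{17}$$
By (9), $\operatorname{tr}J_i\le\ell^2(q+1)w_i$. A passive design has $\mathbb Ew_i=q/p$, which proves (4).

**Choice of the subspaces.** Fix a small $\eta>0$ and put $K=\eta^{-3}$. At time $i$, enlarge $V_{i-1}$ by one unit vector $e$ at a time. Each new $e$ must be orthogonal to the current space and satisfy $\mathbb E[\langle e,u\rangle^2\mid\mathcal F_i]>K/p$. For Theorem 3.3, allow only coordinate vectors. Stop when no such vector remains, or when the dimension reaches $\lfloor\eta p\rfloor$. Call the latter event $E_i$.

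For large $p$, this construction and Markov's inequality give
$$\mathbb E\dim V_i\le\frac{pa_i}K,\qquad\mathbb P(E_i)\le2\eta^2a_i,\qquad\mathbb E\big[1_{E_i^c}\,|P_{i+1}\Pi_i^\perp u|^2\big]\le\frac{Kq}p,\tag{18}$$
where $\Pi^\perp=I-\Pi$. By (9), $\operatorname{tr}(\Theta_{i-1}J_i)\le\ell^2N_i(u)$, where $N_i$ is the nonnegative quadratic form
$$N_i(x)=|P_ix|^2\operatorname{tr}(P_i\Pi_{i-1}^\perp)+|\Pi_{i-1}^\perp P_ix|^2.\tag{19}$$

**A starting vector.** Both algorithms below begin with PCA on one subspace. Let $P$ have rank $k\asymp q$ and be independent of $u$. Observe $N\gg p^2/q$ samples through $P$.

The sample covariance has operator norm error $O_P(\sqrt{k/N})=o_P(q/p)$ (Vershynin, 2018, Sec. 4.7). Its top eigenvector $v$ therefore satisfies $\langle v,u\rangle^2\ge|Pu|^2-o_P(q/p)$. Consequently,
$$p\langle v,u\rangle^2/q\ \text{ is bounded away from zero in probability.}\tag{20}$$
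If $P$ is Haar distributed, this holds conditionally on $u$, uniformly in $u$.

### 5.6 Proof of Theorem 3.3

If $\xi\sim N(0,1)$, then $pu_j^2$ is dominated by $\xi^2$ in convex order. Since $\mathbb P(\xi^2>t)\le e^{-t/2}$,
$$\mathbb E\sum_j(pu_j^2-2t)_+\le2pe^{-t}\qquad(t\ge0).\tag{21}$$

#### 5.6.1 The upper bound on accuracy

Let $W=\sum_j(pu_j^2-2L)_+$, so that $\mathbb EW\le2q$. Any $k$ coordinates of $u$ have squared norm at most $(2kL+W)/p$.

Suppose $k$ of the coordinates observed at time $i$ lie in $V_{i-1}$. Then
$$N_i(u)=(q-k)\,|P_i\Pi_{i-1}u|^2+(q-k+1)\,|P_i\Pi_{i-1}^\perp u|^2.$$
We have $k(q-k)\le\lfloor q^2/4\rfloor$. On $E_{i-1}$ we bound the last squared norm by $(2qL+W)/p$, and elsewhere we use (18). This gives
$$p\,\mathbb EN_i(u)\le2L\lfloor q^2/4\rfloor+2q^2+(q+1)\big(Kq+4\eta^2qL+2q\big).$$
Since $q(q+1)\le6\lfloor q^2/4\rfloor$ and $L\to\infty$, we get $\limsup F_n\le\alpha(1+C\eta)$.

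Choose a unit vector $v\perp V_n$ with $\hat u\in V_n+\mathbb Rv$. Then $\mathbb E\langle\hat u,u\rangle^2\le a_n+\mathbb E\langle v,u\rangle^2$. By (21) with $t=\log(1/\eta)$, we have $a_n\le2\eta\log(e/\eta)$. Part 2 of Lemma 5.4 bounds the other term. Letting $\eta\downarrow0$ gives $\limsup\rho^{\rm diag}\le\alpha/(1+\alpha)$.

#### 5.6.2 The design

Let $k=\lfloor q/2\rfloor$. Write $|x|_{(k)}$ for the Euclidean norm of the $k$ largest entries of $x$ in absolute value.

A *scan* uses $N$ samples, a unit vector $v$ supported on a set $A$ of size $k$, and a set $B$ disjoint from $A$ with $|B|\ge q$. Each sample observes $A$ and the next $q-k$ coordinates of $B$ in cyclic order. For $j\in B$, let $G_j$ be the average of $\ell^{-1}\langle v,X_i\rangle X_{ij}$ over the first $M=\lfloor N(q-k)/|B|\rfloor$ observations of coordinate $j$. Put $G_j=0$ off $B$.

Condition on $u$ and the past, and put $c=\langle v,u\rangle$. Then $\mathbb EG=cu_B$, and for $M\ge L\ge1$,
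$$\mathbb E|G-cu_B|^2\le\frac{(1+\ell c^2)p+C}{\ell^2M},\qquad\operatorname{Var}\langle u,G\rangle\le\frac CM,\qquad\mathbb E|G-cu_B|_{(k)}^2\le\frac{CkL}M.\tag{22}$$
The first two bounds follow from the variance formula for a product of two jointly Gaussian variables. For the third, Bernstein's inequality gives $\|G_j-cu_j\|_{L^{2L}}\le C\sqrt{L/M}$. We then use Hölder's inequality $|x|_{(k)}^2\le k^{1-1/L}(\sum_j|x_j|^{2L})^{1/L}$, together with $(p/k)^{1/L}\le C$.

*Stage 1.* Run PCA on the first $k$ coordinates with $\lfloor n/L\rfloor\gg p^2/q$ samples. This gives a vector $v_1$ whose cosine $c_1$ satisfies (20).

*Stage 2.* Use $v_1$ and $\lfloor n/L\rfloor$ samples to scan a fixed set $B$ of $\lceil p/L^3\rceil$ other coordinates. Here $M\asymp p^2L/q$. By (22), $\Delta=G/c_1-u_B$ satisfies $|\Delta|_{(k)}^2=O_P(k/p)$.

Write $u=x/|x|$ with $x$ standard Gaussian. For fixed $\epsilon>0$, the number of $j\in B$ with $x_j^2>(2-\epsilon)L$ is binomial with mean much larger than $q$. Hence $|u_B|_{(k)}^2\ge(2-o_P(1))kL/p$.

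Let $A$ index the $k$ largest entries of $G$ in absolute value, and put $v_2=G_A/|G_A|$. Its cosine satisfies $|c_2|\ge|u_B|_{(k)}-2|\Delta|_{(k)}$. So
$$c_2^2\ge(2-o_P(1))\,kL/p .$$
By (21), we also have $c_2^2\le|u_A|^2=o_P(1)$.

*Stage 3.* Use $v_2$ and all remaining samples to scan $B=A^c$, and output $\hat u=G/|G|$. Now $M\sim n(q-k)/p$. Put $\Delta=G/c_2-u_B$. On an event of probability tending to one, (22) gives, conditionally, $\mathbb E|\Delta|^2\le1/\alpha+o(1)$ and $\mathbb E\langle u,\Delta\rangle^2=O(1/p)$. Therefore
$$\langle\hat u,u\rangle^2=\frac1{1+|\Delta|^2}+o_P(1).$$
Jensen's inequality gives $\liminf\mathbb E\langle\hat u,u\rangle^2\ge\alpha/(1+\alpha)$. $\square$

### 5.7 Proof of Theorem 4.1

We measure *time* in units of $p^2/(\kappa\ell^2)$ samples, so that $n_*$ corresponds to time $L$. Note that $q+1\le4\kappa$. For every $b\ge0$, the substitution $\chi'=(1+b)\chi/(1+b\chi)$ shows that
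$$\max_{0\le\chi\le1}\Big[\frac{(q-1)\chi}{1+b\chi}+\frac{2\chi(1-\chi)}{(1+b\chi)^2}\Big]=\frac\kappa{1+b}.\tag{23}$$
The maximizer is at least $1/(2+b)$.

#### 5.7.1 The lower bound on risk

Let $x\in V_{i-1}$ be a unit vector, and put $\chi=|P_ix|^2$. Since $\Pi_{i-1}^\perp\preceq I-xx^\top$, (19) gives
$$N_i(x)\le\chi(q-\chi)+\chi-\chi^2\le\kappa .$$
For every $x$ we have $N_i(x)\le4\kappa|P_ix|^2$. Splitting $u$ into its components along $V_{i-1}$ and its complement, and using (18),
$$\mathbb EN_i(u)\le(1+\eta)\kappa\,a_{i-1}+(1+\eta^{-1})\,4\kappa\big(Kq/p+2\eta^2a_{i-1}\big).$$
Part 1 of Lemma 5.4 and (18) give $a_i\le(1-\eta-\eta^3)^{-2}F_i$. Hence
$$F_i-F_{i-1}\le\frac{\kappa\ell^2}{p^2}\Big[(1+C\eta)F_{i-1}+C_\eta\frac qp\Big],\qquad\text{so}\qquad F_i\le C_\eta\,\frac qp\,e^{(1+C\eta)Li/n_*}.$$

Fix $\alpha_0<1$, and choose $\eta$ with $(1+C\eta)\alpha_0<1$. Since $q/p=e^{-L}$, both $F_i$ and $a_i$ are exponentially small in $L$, uniformly for $i\le\alpha_0n_*$. By (18), the same is true of
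$$\mathbb Ew_i\le2a_{i-1}+2\big(Kq/p+2\eta^2a_{i-1}\big).$$
These samples therefore contribute at most $4L\max_i\mathbb Ew_i=o(1)$ to $F^0$ in (17).

For every later sample, (9) and (23) give $\operatorname{tr}[(I-uu^\top)J_i]\le\kappa\ell^2/(1+\ell)$. Thus
$$F^0\le o(1)+\frac{(n/n_*-\alpha_0)_+\,L}{1+\ell}.$$
If $\alpha<1$, choose $\alpha_0>\alpha$; then (17) proves part 1. If $\alpha>1$, let $\alpha_0\uparrow1$; then (17) gives the lower bound in part 2.

#### 5.7.2 A noisy matrix–vector product

**Lemma 5.5.** *Fix $u$, a unit vector $v$, a number $h>0$ and $r\in\{0,1\}$. Put $c=\langle u,v\rangle$. For large $p$, there is a procedure depending only on $v,h,r$ that uses $N=\lceil hp^2/(\kappa\ell^2)\rceil$ samples and returns $G=cu+\zeta$ with $\mathbb E\zeta=0$ and*
$$\mathbb E|\zeta|^2\le\frac{1+\ell r}h\big(1+C|c^2-r|+Cp^{-1/2}\big),\qquad\mathbb E\langle u,\zeta\rangle^2\le\frac C{ph},\qquad\mathbb E\langle v,\zeta\rangle^2\le\frac{Cq}{p^2h}.$$

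*Proof.* Let $\chi$ attain (23) for $b=\ell r$, and put $\sigma^2=1+\ell r\chi$. For each sample, draw a Haar orthonormal frame $\xi_0,\dots,\xi_{q-1}$ in $v^\perp$. Measure
$$y_0=\big\langle\sqrt\chi\,v+\sqrt{1-\chi}\,\xi_0,\,X\big\rangle,\qquad y_j=\langle\xi_j,X\rangle\quad(1\le j<q),$$
and form
$$Z=\sqrt\chi\,y_0\sum_{j\ge1}y_j\xi_j+\sqrt{\chi(1-\chi)}\,\big(y_0^2/\sigma^2-1\big)\xi_0 .$$

The frame is invariant under sign changes, and $\mathbb E\xi_j\xi_j^\top=(I-vv^\top)/(p-1)$. Hence
$$\mathbb EZ=\frac{\ell\kappa'c}{p-1}(u-cv),\qquad\kappa'=\chi(q-1)+\frac{2\chi(1-\chi)}{\sigma^2}=\frac{\sigma^2\kappa}{1+\ell r}.$$

Each $\langle\xi_j,u\rangle$ is bounded, and is $O(p^{-1/2})$ in mean absolute value. So $\mathbb Ey_0^2y_j^2=\sigma^2$ and $\mathbb E(y_0^2/\sigma^2-1)^2=2$, up to errors $O(|c^2-r|+p^{-1/2})$. Thus $\mathbb E|Z|^2=\sigma^2\kappa'$ up to a relative error of the same order. Conditioning on the frame also gives
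$$\mathbb E\langle u,Z\rangle^2\le C\sum_j\mathbb E\langle\xi_j,u\rangle^2\le Cq/p.$$

Finally,
$$\mathbb Ey_0^2=1+\ell\chi c^2+\ell(1-\chi)(1-c^2)/(p-1).$$
This is affine in $c^2$, with slope bounded away from zero. The sample mean of $y_0^2$ therefore yields an unbiased estimate $S$ of $c^2$ with variance at most $C/N$. Take $G=Sv+(p-1)\bar Z/(\ell\kappa')$, where $\bar Z$ is the sample mean of $Z$. $\square$

#### 5.7.3 The algorithm

We condition on $u$ throughout, and take $r=0$ except in the last step. Rounding costs $O(L)$ samples in total, which is negligible.

*Selection.* Given $O(L)$ candidate vectors, apply Lemma 5.5 to each with $h=L^{-1/2}$, and keep the one with the largest $\langle v,G\rangle$. This takes time $O(\sqrt L)$. By Chebyshev's inequality, with probability $1-O(L^{-2})$ its squared cosine is within $2L^2q/p=o(1)$ of the best.

*Stage 1: leaving the noise level.* Run PCA on a Haar subspace of dimension $q$ for time $\sqrt L$. By (20), $c^2\ge L^{-1/3}q/p$ with probability tending to one.

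Now replace $v$ by $G/|G|$, using $h=\sqrt L$. If $c^2\ge L^{-1/3}/p$, then with probability $1-O(L^{-1/6})$,
$$|\langle u,\zeta\rangle|\le|c|/4\qquad\text{and}\qquad|\zeta|^2\le L^{-1/3}/8.$$
On this event, the new squared cosine is at least $\min(1/8,L^{1/3}c^2)$. After $19$ such steps, $c^2\ge L^6q/p$ with probability tending to one.

Repeat this whole trial $\lceil L^{1/4}\rceil$ times independently, and select. In time $o(L)$, we obtain $v_0$ with $c_0^2\ge L^6q/(2p)$, except with probability $O(L^{-2})$.

*Stage 2: exponential growth.* Fix a small constant $h>0$. Iterate
$$v_{k+1}=(v_k+hG_k)/D_k,\qquad D_k=|v_k+hG_k|,$$
where $G_k=c_ku+\zeta_k$ comes from Lemma 5.5 with time $h$. Then
$$c_{k+1}=\big((1+h)c_k+h\langle u,\zeta_k\rangle\big)/D_k.$$

Let $T$ be the first $k$ with $c_k^2\ge h$. For $k<T$ and large $p$, the conditional mean of $D_k^2$ is at most $1+h+C_1h^2$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-L^{-2}$,
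$$\prod_{j<k}D_j^2\le L^2(1+h+C_1h^2)^k\quad\text{for all }k\le T.$$

For each $k$, the event that $c_k^2\ge L^4/(2p)$ and $|\langle u,\zeta_k\rangle|>h|c_k|$ has probability $O(L^{-4})$. Exclude these events for the first $O(L)$ steps. By induction, for such $k\le T$,
$$c_k^2\ge\frac{L^4q}{2p}\Big(\frac{(1+h-h^2)^2}{1+h+C_1h^2}\Big)^k\ge\frac{L^4}2\,e^{-L+kh(1-C_2h)}.$$
The right side exceeds one at $k=\lceil L/(h(1-C_2h))\rceil$, so $T$ is smaller than this value. Run that many steps, and select among the iterates. In time $L/(1-C_2h)+o(L)$, we obtain $c^2\ge h/2$, except with probability $O(L^{-2})$.

*Stage 3: refinement.* The distance from $cu$ to the line through $G$ is at most $|\zeta|$. Hence
$$1-\langle G/|G|,u\rangle^2\le|\zeta|^2/c^2.\tag{24}$$
One such step with time $\sqrt L$ gives squared cosine at least $1-h$, with probability tending to one. Repeat it $\lceil L^{1/4}\rceil$ times from the same vector, and select. We obtain $c^2\ge1-2h$, except with probability $O(L^{-2})$.

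Finally, spend all remaining time on one application of Lemma 5.5 with $r=1$, and output $\hat u=G/|G|$. By (24),
$$1-\mathbb E\langle\hat u,u\rangle^2\le\frac{(1+\ell)(1+Ch+o(1))}{(\alpha-1-Ch-o(1))\,L}+O(L^{-2}).$$
Letting $h\downarrow0$ matches the lower bound of Sec. 5.7.1. $\square$
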